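\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage[sort,nocompress]{cite}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pp}{\pi^{\otimes 2}}

\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}

\title{Static Gain and Gramian Determine Convergence Time in Consensus Networks up to a Sharp Double Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the steady state robustness of a consensus network determines its convergence time, \textit{i.e.}, its total variation mixing time. The network matrix is any primitive row stochastic matrix of dimension $n$, with no symmetry or reversibility assumed. We show that the $\Lcal_\infty$ static gain and the $\Lcal_\infty$ norm of the gramian, the latter weighted by the invariant distribution, together determine the convergence time up to a factor $O(\log\log n)$. We construct doubly stochastic networks on which this factor is attained. The same holds, again sharply, for the worst expected time that two independent walkers from a common node need to hit a large set of pairs. This carries the hitting time characterization of mixing from reversible chains to all primitive chains, at the price of the double logarithm. For time varying networks with a common invariant distribution, the gramian alone bounds the convergence time of a typical node, up to the same factor.
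\end{abstract}

\section{Introduction}
This paper asks how much the steady state response of a consensus network to disturbances says about the time the network needs to agree. The two are measured very differently. A steady state response solves a single linear equation, such as a Lyapunov equation. Convergence time concerns a transient, and with directed weights a transient can last much longer than the eigenvalues suggest. We identify responses that determine the convergence time up to a factor $\log\log n$ in the network dimension $n$, for every primitive row stochastic matrix.

The most common robustness measure is the $\Hcal_2$--norm. Its scaling is studied for lattices in~\cite{bamieh}, its tradeoffs in~\cite{siami}, and its behavior on directed networks in~\cite{young}. For reversible networks it is expressed through hitting times in~\cite{jadbabaie}. The comparison with the convergence time $t_A$ of a general network $A$ was taken up by Sarkar, Roozbehani and Dahleh~\cite{srd}. They remove the consensus direction with a projection $Q$, form the gramian $P(QA)$ of the resulting stable network, and place $\|P(QA)\|_2$ between $t_A/n$ and $(\pi_{\max}/\pi_{\min})t_A$ in order, where $\pi$ is the invariant distribution. They observe that the two quantities have the same order in common examples, and they leave open how tight the relation can be made in general. They also suggest that a projection built from $\pi$ should do better, and that the approach should reach time varying networks.

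In the language of Markov chains, $t_A$ is the total variation mixing time~\cite{lpw}. For lazy reversible chains it has the same order as the worst expected time to hit a large set~\cite{aldous,peressousi,oliveira}. Without reversibility, that hitting time only captures mixing after averaging over time~\cite{alw,oliveira}. On the lazy directed cycle, for instance, it is $\Theta(n)$ while $t_A=\Theta(n^2)$. Equivalence is restored if the target may move arbitrarily in time~\cite{sousiwinkler}, but the resulting quantity is no longer a steady state one. A second line of work uses $\Lcal_2$ quantities: the product of the chain with its time reversal~\cite{fill}, the same product for powers of the chain~\cite{paulin}, and the singular value gap~\cite{chatterjee}. Closest to us, Eberle and L\"orler~\cite{eberle} show that the $\Lcal_2$ relaxation time is equivalent to the inverse singular value gap of two independent copies of the process. Passing from a relaxation time to $t_A$ costs a factor $\log(1/\pi_{\min})\ge\log n$. Double logarithms are familiar from logarithmic Sobolev bounds~\cite{dsc}, whose constants are defined by a nonlinear optimization.

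In this work we use two measures of the projected network. One is the $\Lcal_\infty$ gain $\kappa$ for constant disturbances. The other is the $\Lcal_\infty$ norm $\gamma$ of the $\pi$--weighted gramian, which equals $\|P(QA)\|_\infty$ when $A$ is doubly stochastic. Our main result is that every primitive $A$ satisfies
\[
\tfrac14\max\{\kappa,\gamma\}\le t_A\le 130\,\kappa+C\gamma\log\log(16n)
\]
with a universal constant $C$. Next, let $T$ be the largest expected time that two independent walkers, started at a common node, need to hit a fixed set of pairs of stationary measure at least $1/4$. We also prove
\[
T/24\le t_A\le C\,T\log\log(16T).
\]
In both upper bounds the order of the double logarithm is optimal. For time varying networks with a common invariant distribution we obtain the gramian bound, without $\kappa$, for the $\pi$--average over nodes of the distance to consensus.

The upper bounds come from a branching argument. Let a walker split in two. If the copies soon become nearly independent, they cannot both keep more than half of the information that the parent held about its starting point. There are about $\log n$ bits to lose, so $\log\log n$ halvings suffice. This step adapts the proof of Ruzsa's entropy triangle inequality~\cite{ruzsa}. When the splitting time is random, the joint law of the copies is given by a partial sum of the gramian series.

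Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:prelim} defines the model and the measures. The main results are in Section~\ref{sec:main}, and Section~\ref{sec:examples} shows that they are tight. Section~\ref{sec:conclusion} concludes. The two longer proofs are in the Appendix.

\section{Mathematical Notation}
\label{sec:notation}

\textbf{Matrix Theory:} We write $[n]=\{1,\ldots,n\}$, and $\one$ for the vector of ones. For a matrix $B$, $\|B\|_\infty$ is the largest absolute row sum, $\|B\|_2$ the spectral norm, and $\|B\|_{\max}$ the largest absolute entry. Inequalities between matrices are entrywise. Given a positive probability vector $\pi$, put $D=\text{Diag}(\pi)$ and
\[
\Pi=\one\pi^T,\quad Q_\pi=I-\Pi,\quad B^*=D^{-1}B^TD .
\]
We write $Q=I-\one\one^T/n$. For uniform $\pi$ we have $Q_\pi=Q$ and $B^*=B^T$.

\textbf{Probability:} A row stochastic $B$ preserves $\pi$ if $\pi^TB=\pi^T$. Its time reversal $B^*$ is then row stochastic and preserves $\pi$ as well. The mean distance of $B$ from consensus is
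\[
\beta(B)=\sum_{i,j}\pi_i|B_{ij}-\pi_j|=\beta(B^*).
\]
For a vector $f$ we set $\|f\|_{p,\pi}=(\sum_i\pi_i|f_i|^p)^{1/p}$. The product measure on pairs of nodes is $\pp$.

\textbf{Order Notation:} The symbols $O,\Omega,\Theta,o$ have their usual meaning. The letters $C,c$ denote positive universal constants that may change from line to line, and $C_\epsilon$ depends only on $\epsilon$.

\textbf{Miscellaneous:} Logarithms are natural, and $\log^+=\max\{\log,0\}$. For $x\ge1$ we put $\ell(x)=\log\log(16x)\ge1$.

\section{Preliminaries}
\label{sec:prelim}
As in~\cite{srd}, a consensus network is a system
\[
x(k+1)=A\,x(k)+w(k),\qquad k\in\{0,1,2,\ldots\},
\]
with disturbance $w$, and we identify it with its matrix $A$. Time invariant networks are subject to one assumption.

\begin{assumption}
\label{primitive}
$A$ is a primitive row stochastic $n\times n$ matrix with $n\ge2$. Its invariant distribution is $\pi$.
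\end{assumption}

\begin{definition}
The convergence time of $A$ is
\[
t_A=\min\{k:\|A^k-\Pi\|_\infty<1/2\}.
\]
\end{definition}
\vspace{1mm}

Robustness is measured on the projected network
\begin{equation}
\label{projected}
x(k+1)=Q_\pi A\,x(k)+w(k).
\end{equation}
It is stable because $(Q_\pi A)^k=A^k-\Pi$ for $k\ge1$.

\begin{definition}
\label{measures}
The static gain of $A$ is $\kappa(A)=\|Z\|_\infty$, where
\[
Z=(I-Q_\pi A)^{-1}=I+\sum_{k\ge1}(A^k-\Pi).
\]
The gramian $P_\pi(A)$ is the unique solution of $P=(Q_\pi A)P(Q_\pi A)^*+I$, namely
\[
P_\pi(A)=I+\sum_{k\ge1}\big(A^k(A^*)^k-\Pi\big),
\]
and we put $\gamma(A)=\|P_\pi(A)\|_\infty$.
\end{definition}

\begin{remark}
A constant disturbance $w$ drives~\eqref{projected} to $Zw$. White noise of covariance $D^{-1}$ produces the steady state covariance $P_\pi(A)D^{-1}$, so that
\[
\gamma(A)=\max_i\sum_j\pi_j\,|\text{Cov}(x_i,x_j)|.
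\]
The gramian $P(QA)$ of~\cite{srd} solves $P=(QA)P(QA)^T+I$. It coincides with $P_\pi(A)$ when $A$ is doubly stochastic.
\end{remark}

Our third measure treats $A$ as the transition matrix of a walker.

\begin{definition}
Let $X,X'$ be independent walkers with transition matrix $A$ that both start at node $i$. For $\Scal\subseteq[n]^2$ let $\tau_\Scal=\min\{k\ge1:(X_k,X_k')\in\Scal\}$. The pair hitting time is
\[
T(A)=\max\big\{\Ebb_i[\tau_\Scal]:\ i\in[n],\ \pp(\Scal)\ge1/4\big\}.
\]
\end{definition}
\vspace{1mm}

All three measures are at least $1$, the first two because $Z\one=P_\pi(A)\one=\one$. We omit the argument $A$ when it is clear. Four elementary facts, (F1)--(F4), are collected in Section~\ref{app:facts}.

\section{Convergence Time from Robustness}
\label{sec:main}
We proceed in three steps. We first isolate a property of two walkers that follows from a bound on either $\gamma$ or $T$. We then show that this property makes a typical node converge. Finally the static gain takes us from a typical node to every node.

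\subsection{Separation of Two Walkers}
Let $K_1,K_2,\ldots$ be row stochastic matrices that preserve a positive probability vector $\pi$. Put $K_{s,t}=K_{s+1}\cdots K_t$, with $K_{t,t}=I$. Suppose a walker with law $\pi$ splits at time $s$ into two copies that move independently. Their law at time $t$ is
\[
R_{s,t}(j,j')=\sum_i\pi_iK_{s,t}(i,j)K_{s,t}(i,j').
\]
If the splitting time is uniform over the last $L$ instants, the law is
\[
\mu_{t,L}=\frac1L\sum_{s=t-L+1}^tR_{s,t}.
\]

\begin{definition}
Let $\Lambda\ge1$. The sequence $(K_t)$ is $\Lambda$--separating if, for all $1\le L\le t$ and $\Bcal\subseteq[n]^2$,
\begin{equation}
\label{sep}
\mu_{t,L}(\Bcal)\le\tfrac43\,\pp(\Bcal)+\Lambda/L .
\end{equation}
A single matrix is $\Lambda$--separating if the corresponding constant sequence is.
\end{definition}

For a sequence of network matrices $A_0,A_1,\ldots$ we write $\Phi(t,s)=A_{t-1}\cdots A_s$, with $\Phi(t,t)=I$.

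\begin{proposition}
\label{gram_sep}
Let $A_0,A_1,\ldots$ be row stochastic and preserve $\pi$. Suppose that matrices $P(k)$ satisfy
\begin{equation}
\label{recursion}
P(k+1)=A_kP(k)A_k^*+I-\Pi
\end{equation}
and $\|P(k)\|_\infty\le g$ for all $k\ge0$, where $g\ge1$. Then the sequence $K_t=A_{t-1}^*$ is $2g$--separating. In particular, under Assumption~\ref{primitive}, $A^*$ is $2\gamma(A)$--separating.
\end{proposition}
\begin{proof}
Here $K_{s,t}=\Phi(t,s)^*$, so as a matrix $R_{s,t}=K_{s,t}^TDK_{s,t}=D\,\Phi(t,s)\Phi(t,s)^*$. The matrix of $\pp$ is $D\Pi$. Iterating~\eqref{recursion} $L$ times gives
\begin{multline*}
L(\mu_{t,L}-\pp)\\=D\big[P(t)-\Phi(t,t-L)P(t-L)\Phi(t,t-L)^*\big].
\end{multline*}
The bracket has $\Lcal_\infty$ norm at most $2g$. Hence the absolute entries of the right side sum to at most $2g$, which implies~\eqref{sep}.

If $P\Pi=\Pi P=\Pi$, then $(Q_\pi A)P(Q_\pi A)^*=APA^*-\Pi$. Therefore $P(k)=P_\pi(A)$ solves~\eqref{recursion} with $A_k=A$, and the last claim follows.
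\end{proof}
\vspace{2mm}

The next proposition uses stopping arguments that are standard for one walker (see~\cite{alw,peressousi,oliveira}).

\begin{proposition}
\label{hit_sep}
Under Assumption~\ref{primitive}, $A$ is $T$--separating and $\kappa\le5T$.
\end{proposition}
\begin{proof}
Fix $L$ and $\Bcal$. Let $v(i,i')$ be the expected number of times in $\{0,\ldots,L-1\}$ at which two independent walkers started at $(i,i')$ lie in $\Bcal$. Its mean under $\pp$ is $L\pp(\Bcal)$. By Markov's inequality the set $\Scal=\{v\le\frac43L\pp(\Bcal)\}$ has measure at least $1/4$. Counting the visits before $\tau_\Scal$ and those from $\tau_\Scal$ on, we get
\[
v(i,i)\le T+\tfrac43L\pp(\Bcal).
\]
Since $\sum_i\pi_iv(i,i)=L\mu_{t,L}(\Bcal)$, this is~\eqref{sep}.

Now let $\|f\|_\infty\le1$ and $u=(Z-\Pi)f$. Then $(I-A)u=Q_\pi f$ and $\pi^Tu=0$. Let $m$ be a median of $u$ under $\pi$, and take $\Scal=\{u\le m\}\times[n]$. Optional stopping gives
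\[
u_i=\Ebb_i\Big[u(X_{\tau_\Scal})+\sum_{k<\tau_\Scal}(Q_\pi f)(X_k)\Big]\le m+2T.
\]
In the same way $u_i\ge m-2T$. As $u$ has mean zero, $\|u\|_\infty\le4T$. Thus $\kappa\le4T+1\le5T$.
\end{proof}

\subsection{Convergence of a Typical Node}
Let $(X_t)$ be the walker with $X_0\sim\pi$ and transition matrices $K_t$. Put
\[
h_{s,t}(i,j)=K_{s,t}(i,j)/\pi_j,\qquad H_{s,t}=h_{s,t}(X_s,X_t).
\]
Then $H_{s,t}>0$ almost surely, and $\log H_{s,t}$ measures the information that $X_t$ carries about $X_s$. Since $H_{r,r}=1/\pi_{X_r}$,
\begin{equation}
\label{trivial}
\Pbb(H_{r,r}>N)\le n/N .
\end{equation}
The following theorem is the core of the paper.

\begin{theorem}
\label{typical}
Let $\epsilon\in(0,1)$ and let $(K_t)$ be $\Lambda$--separating. Suppose that an integer $u\ge0$ and a number $N\ge1$ satisfy $\Pbb(H_{r,r+u}>N)\le\epsilon/8$ for all $r\ge0$. Then
\[
\beta(K_{0,t})\le\epsilon\quad\text{for all }t\ge u+C_\epsilon\,\Lambda\,\ell(N).
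\]
\end{theorem}
\vspace{1.5mm}
The proof is given in Section~\ref{app:typical}. It does not use time invariance, which gives the next result.

\begin{theorem}
\label{varying}
Let $A_0,A_1,\ldots$ be row stochastic matrices that preserve the same positive probability vector $\pi$. Define the gramians by $P(0)=I$ and
\[
P(k+1)=(Q_\pi A_k)P(k)(Q_\pi A_k)^*+I,
\]
and suppose that $g=\sup_k\|P(k)\|_\infty$ is finite. Then for all $\epsilon\in(0,1)$ and $s\ge0$,
\[
\beta(\Phi(t,s))\le\epsilon\quad\text{whenever }t\ge s+C_\epsilon\,g\,\ell(n).
\]
\end{theorem}
\begin{proof}
By induction $P(k)\Pi=\Pi P(k)=\Pi$, so~\eqref{recursion} holds. Apply Proposition~\ref{gram_sep} to $A_s,A_{s+1},\ldots$. By~\eqref{trivial}, Theorem~\ref{typical} applies with $u=0$ and $N=8n/\epsilon$. It bounds $\beta(\Phi(t,s)^*)$, which equals $\beta(\Phi(t,s))$.
\end{proof}

\subsection{Convergence of Every Node}
We return to time invariant networks. The static gain has two roles here. It provides a value of $N$ that does not depend on the dimension, and it controls the atypical nodes.

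\begin{proposition}
\label{worst}
Under Assumption~\ref{primitive}, if $A$ or $A^*$ is $\Lambda$--separating, then
\[
t_A\le130\,\kappa+C\Lambda\,\ell(\min\{n,\kappa\}).
\]
\end{proposition}
\begin{proof}
Let $L=\lceil64\kappa\rceil$ and $\bar A=\frac1L\sum_{u=0}^{L-1}A^u$. By (F2), $\|\bar A-\Pi\|_\infty\le1/32$.

The law of $H_{r,r+u}$ does not depend on $r$, and it is the same for $A$ and for $A^*$. If $u<L$ and $[A^u]_{ij}>2L\pi_j$, then $\bar A_{ij}>2\pi_j$. Therefore
\begin{align*}
\frac1L\sum_{u<L}\Pbb(H_{0,u}>2L)&\le\sum_{i,j:\,\bar A_{ij}>2\pi_j}\pi_i\bar A_{ij}\\
&\le2\sum_{i,j}\pi_i(\bar A_{ij}-\pi_j)_+\le\frac1{32}.
\end{align*}
So the hypothesis of Theorem~\ref{typical} holds for $\epsilon=1/4$, $N=2L$ and some $u<L$. By~\eqref{trivial} it also holds for $N=32n$ and $u=0$. We choose the smaller $N$. Since $\beta(A^t)=\beta((A^*)^t)$, there is a time $t\le L+C\Lambda\,\ell(\min\{n,\kappa\})$ with $\beta(A^t)\le1/4$.

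Let $\Delta(t)$ be the vector with entries $\sum_j|[A^t]_{ij}-\pi_j|$. These lie in $[0,2]$ and do not increase with $t$. By the triangle inequality, $\Delta(t+L)\le\Delta(t+u)\le A^u\Delta(t)$ for $u<L$. Averaging over $u$ gives
\[
\|\Delta(t+L)\|_\infty\le\pi^T\Delta(t)+\tfrac2{32}\le\tfrac14+\tfrac1{16}<\tfrac12 .
\]
Hence $t_A\le t+L$, and $2L\le130\kappa$.
\end{proof}
\vspace{2mm}

We can now state the main result.

\begin{theorem}
\label{main}
Every network that satisfies Assumption~\ref{primitive} obeys
\begin{gather}
\tfrac14\max\{\kappa,\gamma\}\le t_A\le130\,\kappa+C\gamma\,\ell(\min\{n,\kappa\}),\label{main1}\\
\tfrac1{24}T\le t_A\le C\,T\,\ell(\min\{n,T\}).\label{main2}
\end{gather}
The bounds~\eqref{main1} remain true if $\gamma(A)$ is replaced by $\gamma(A^*)$, the norm of the observability gramian.
\end{theorem}
\begin{proof}
The upper bounds follow from Proposition~\ref{worst}. For~\eqref{main1} we combine it with Proposition~\ref{gram_sep}, applied to $A$ or to $A^*$. For~\eqref{main2} we combine it with Proposition~\ref{hit_sep}.

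The $k$th terms of the series for $Z$, $P_\pi(A)$ and $P_\pi(A^*)$ are $A^k-\Pi$, $(A^k-\Pi)(A^*)^k$ and $(A^*)^k(A^k-\Pi)$. Each has norm at most $\|A^k-\Pi\|_\infty$, so all three sums have norm at most $4t_A$ by (F1). Also by (F1), after $3t_A$ steps a pair of independent walkers is within total variation distance $1/8$ of $\pp$, wherever the two start. It then lies in a given set of measure at least $1/4$ with probability at least $1/8$. So the expected hitting time from any starting pair is at most $24t_A$.
\end{proof}

\begin{remark}
If $A$ is invariant under a transitive group of permutations of the nodes, then $\pi$ is uniform and $\beta(A^t)=\|A^t-\Pi\|_\infty$. In this case the static gain is not needed. Proposition~\ref{gram_sep}, Theorem~\ref{typical} and~\eqref{main1} give
\[
\tfrac14\|P(QA)\|_\infty\le t_A\le C\|P(QA)\|_\infty\,\ell(n).
\]
\end{remark}
\vspace{1mm}

The measures in Theorem~\ref{main} involve $\pi$. We can avoid this by using the projection $Q$ and varying the noise covariance. For symmetric $W$, let $P_W$ solve $P_W=(QA)P_W(QA)^T+W$, and put
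\[
\Gamma=\max\{\|P_W\|_{\max}:\ W=W^T,\ \|W\|_{\max}\le1\}\ge1.
\]
This is the sensitivity of the steady state covariance to entrywise errors in the noise covariance.

\begin{proposition}
\label{pifree}
Under Assumption~\ref{primitive},
\[
c\,\Gamma\le t_A\le C\,\Gamma\,\ell(\min\{n,\Gamma\}).
\]
\end{proposition}
\begin{proof}
We use $\|BWB^T\|_{\max}\le\|B\|_\infty^2\|W\|_{\max}$. For $k\ge1$ we have $(QA)^k=QA^k=Q(A^k-\Pi)$, so the lower bound follows from (F1).

Since $Q_\pi Q=Q_\pi$, for symmetric $W$ with $\|W\|_{\max}\le1$ the matrix
\begin{equation}
\label{PW}
Q_\pi P_WQ_\pi^T=\sum_{k\ge0}(A^k-\Pi)W(A^k-\Pi)^T
\end{equation}
has entries of size at most $4\Gamma$. First take $W=ff^T$ with $\|f\|_\infty\le1$. The diagonal of~\eqref{PW} and the Cauchy--Schwarz inequality show that $\|\frac1L\sum_{k<L}A^k-\Pi\|_\infty\le(4\Gamma/L)^{1/2}$. With $L=\lceil16\Gamma\rceil$, (F3) gives $\kappa\le C\Gamma$.

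Next fix any $L$ and $\Bcal$. Let $W_0$ be the symmetric part of the indicator matrix of $\Bcal$, and take $W=W_0-A^LW_0(A^L)^T$. The sum~\eqref{PW} telescopes, and the $\pi$--average of its diagonal equals $L(\mu_{t,L}(\Bcal)-\pp(\Bcal))$. Thus $A$ is $4\Gamma$--separating, and Proposition~\ref{worst} applies.
\end{proof}

\section{Examples}
\label{sec:examples}
We first show that the double logarithm is needed in Theorems~\ref{varying} and~\ref{main}. We then show that simpler choices of the measures do worse.

\subsection{Tightness of Bounds}
\begin{proposition}
\label{tree}
Let $d\ge4$ and $n=2^{2^d-1}$. There are primitive doubly stochastic $A,A'$ of dimension $n$ with the same gramian, $P(QA)=P(QA')$, such that $t_{A'}\le4$ while $\beta(A^t)\ge1$ for all $t\le d/2$.
\end{proposition}

Since $d\ge\log_2\log_2n$, no function of the gramian can locate the convergence time of a typical node to within a factor $o(\log\log n)$.

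\begin{proof}
A node is a labeling by bits of the complete binary tree with $d$ levels. In one step a walker chooses the left or the right subtree of the root at random, keeps its labels, and appends a last level of fresh random bits. Let $K$ be the transition matrix. It is doubly stochastic, and $K^d=\Pi$. We set $A=K^T$.

After $t$ steps, the top $d-t$ levels are a copy of one of $2^t$ subtrees of the initial labeling. Each row of $K^t$ is therefore supported on a fraction at most $2^{t+1-2^{d-t}}$ of the nodes. For $t\le d/2$ this is at most $1/2$, so $\beta(A^t)=\beta(K^t)\ge1$.

Let $E_t$ be the stochastic matrix that keeps the top $d-t$ levels and redraws the others. The $E_t$ are nested orthogonal projections with $E_0=I$ and $E_d=\Pi$. Two walkers from a common uniform node are independent at time $t\le d$ unless they made the same $t$ choices. Hence
\[
A^t(A^T)^t=2^{-t}E_t+(1-2^{-t})\Pi .
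\]
In particular $g\le3$ in Theorem~\ref{varying} for the constant sequence $A$. Summing over $t$,
\[
P(QA)=\Pi+\sum_{j=0}^{d-1}(2-2^{-j})(E_j-E_{j+1}).
\]
Define $0=\lambda_0<\dots<\lambda_{d-1}<2^{-1/2}$ by $(1-\lambda_j^2)^{-1}=2-2^{-j}$, and let
\begin{align*}
A'&=\Pi+\sum_{j=0}^{d-1}\lambda_j(E_j-E_{j+1})\\
&=(1-\lambda_{d-1})\Pi+\sum_{j=1}^{d-1}(\lambda_j-\lambda_{j-1})E_j .
\end{align*}
The first line shows that $P(QA')=P(QA)$. The second shows that $A'$ is positive and doubly stochastic, with $\|(A')^4-\Pi\|_\infty\le2\lambda_{d-1}^4<1/2$.
\end{proof}
\vspace{2mm}

Proposition~\ref{tree} gives no bound on the static gain of $A$, so it does not settle the tightness of Theorem~\ref{main}. For that we use a network whose lasting memory of the initial node is the phase of a rotation. Averaging over time hides this phase.

\begin{theorem}
\label{sharp}
There are primitive doubly stochastic matrices $K$ of arbitrarily large dimension $n$ such that, with $A=K^T$,
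\begin{align*}
t_A&\ge c\,\big(\kappa(A)+\gamma(A)\big)\log\log n,\\
t_K&\ge c\,T(K)\log\log n .
\end{align*}
\end{theorem}
\vspace{1mm}
The construction is given in Section~\ref{app:sharp}.

\subsection{Choice of Measures}
\textbf{Both terms are needed.} On the lazy directed cycle a walker reaches any node in expected time at most $2n$. The proof of Proposition~\ref{hit_sep} then gives $\kappa=O(n)$, whereas $t_A=\Theta(n^2)$. For the time reversal $A$ of the winning streak chain~\cite{lpw} we have $t_A=\Theta(n)$, whereas $\gamma(A)\le4t_{A^*}=O(1)$.

\textbf{The spectral norm loses a logarithm.} By~\cite{alonroichman} there is a symmetric stochastic circulant $B$ with $m=O(\log n)$ nonzero entries per row and $\|QB\|_2\le1/2$. Let $S$ be the cyclic shift, and put
\[
A=S\big((1-1/n)I+B/n\big).
\]
Then $\|QA\|_2\le1-1/(2n)$, so $\|P(QA)\|_2\le2n$. Also $\frac1n\sum_{k<n}A^k\ge\Pi/4$, so $\kappa=O(n)$ by (F3). In $\lfloor jn/10\rfloor$ steps a walker makes at most $j$ moves of $B$ with probability at least $0.9$, and these lead to at most $\binom{m+j}{j}$ nodes. For $j=\lfloor c\log n\rfloor$ with $c$ small, this number is at most $\sqrt n$. Hence $t_A=\Omega(n\log n)$, and~\eqref{main1} fails if $\gamma$ is replaced by $\|P(QA)\|_2$.

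\textbf{The weights are needed.} Let $n$ be even. Let $s\in\{\pm1\}^n$ and a positive probability vector $\pi$ satisfy $\one^Ts=\pi^Ts=0$. Put $A=\Pi+\lambda ss^TD$ with $\lambda=(1+\|\pi\|_2^2)^{-1/2}$. Then $A^k-\Pi=\lambda^kss^TD$ for $k\ge1$, and the unweighted gramian is $P(QA)=I+ss^T$ for every such $\pi$. Yet $t_A=\Theta(\|\pi\|_2^{-2})$ takes every order between $1$ and $n$.

\section{Conclusions}
\label{sec:conclusion}
We showed that two linear equations, one for the static gain and one for the weighted gramian, determine the convergence time of any primitive consensus network up to a factor $O(\log\log n)$, and that this factor is attained. The pair hitting time does the same. This bears out the suggestion of~\cite{srd} that $Q_\pi$ leads to tighter bounds, provided the gramian is weighted by $\pi$ and measured in $\Lcal_\infty$.

Some questions remain. The constant $C$ produced by our proof is very large, and we have not tried to reduce it. Theorem~\ref{varying} requires a common invariant distribution and controls a typical node only. Finally, Theorem~\ref{sharp} relies on the two walkers starting together. We do not know whether the double logarithm is still needed when the hitting time is maximized over all starting pairs, or in Proposition~\ref{pifree}.

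\section{Appendix}
\subsection{Auxiliary Results}
\label{app:facts}
\begin{itemize}
\item[(F1)] We have $\|A^{jt_A}-\Pi\|_\infty\le2^{-j}$ for $j\ge1$, and $\|A^k-\Pi\|_\infty\le2\cdot2^{-\lfloor k/t_A\rfloor}$ for $k\ge0$. Both follow from $A^{k+m}-\Pi=(A^k-\Pi)(A^m-\Pi)$. Consequently
\[
1+\sum_{k\ge1}\|A^k-\Pi\|_\infty\le4t_A .
\]
\item[(F2)] The series for $Z$ gives $(I-A^L)Z=\sum_{k=0}^{L-1}(A^k-\Pi)$. Hence $\|\frac1L\sum_{k<L}A^k-\Pi\|_\infty\le2\kappa/L$.
\item[(F3)] Let $\bar A$ be a convex combination of $I,A,\ldots,A^m$. Suppose that $\|\bar A-a\Pi\|_\infty\le1-\alpha$ for some real $a$ and some $\alpha>0$, as is the case when $\bar A\ge\alpha\Pi$. Then $\kappa\le1+2m/\alpha$. Indeed $Z_0=Z-\Pi$ satisfies $\Pi Z_0=0$, so
\[
Z_0=(I-\bar A)Z+(\bar A-a\Pi)Z_0 ,
\]
and the first term has norm at most $2m$ by the identity in (F2).
\item[(F4)] For $r\le s\le t$ we have $\Ebb[H_{r,t}/H_{r,s}]\le1$. Indeed the expectation is at most
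\[
\sum_{i,z,j}\pi_i\pi_zK_{s,t}(z,j)h_{r,t}(i,j)=\sum_{i,j}\pi_i\pi_jh_{r,t}(i,j)=1 .
\]
\end{itemize}

\subsection{Proof of Theorem~\ref{typical}}
\label{app:typical}
Put
\[
\delta=\epsilon/8,\quad\eta=\delta/100,\quad\lambda=1/\eta,\quad\theta=e^{2\lambda}.
\]
We first bring the density down from $N$ to the constant $\theta$, and then show that bounded densities converge.

\vspace{1mm}
\textbf{Step 1: branching.} We claim that for every $r\ge0$ there is a time $s$ with
\begin{equation}
\label{step1}
r+u\le s\le r+u+C_\epsilon\Lambda\,\ell(N),\quad\Pbb(H_{r,s}>\theta)\le3\delta .
\end{equation}
Write $H_s=H_{r,s}$, $s_0=r+u$ and $m=\log(N/\delta)$. The hypothesis, (F4) and Markov's inequality give
\begin{equation}
\label{cap}
\Pbb(\log H_s>m)\le2\delta\quad\text{for all }s\ge s_0 .
\end{equation}
We track the potential $V_s=\Ebb[\phi(H_s)]$, where
\[
\phi(a)=\log\big(\lambda+\min\{\log^+a,\,m\}\big).
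\]
Let $L=\lceil\Lambda/\eta\rceil$. Fix $t\ge s_0+L$, and suppose that
\begin{equation}
\label{suppose}
\Pbb(H_s>\theta)>3\delta\quad\text{for all }t-L<s\le t .
\end{equation}
Draw $S$ uniformly from $\{t-L+1,\ldots,t\}$, independently of $X$. Let $X'$ agree with $X$ up to time $S$ and move independently afterwards. Then $(X_t,X_t')$ has law $\mu=\mu_{t,L}$. Put
\[
a=H_S,\quad b=h_{r,t}(X_r,X_t),\quad b'=h_{r,t}(X_r,X_t').
\]
Let $\Bcal=\{(j,j'):\mu(j,j')>2\pi_j\pi_{j'}\}$. By~\eqref{sep}, $\mu(\Bcal)\le\frac23\mu(\Bcal)+\eta$, and so $\mu(\Bcal)\le3\eta$.

The probability that $(S,X_r,X_S,X_t,X_t')=(s,i,z,j,j')$ is
\[
L^{-1}\pi_iK_{r,s}(i,z)K_{s,t}(z,j)K_{s,t}(z,j').
\]
Where this is positive, dividing by $a$ replaces $K_{r,s}(i,z)$ by $\pi_z$. The sum over $s$ and $z$ is then at most $\pi_i\mu(j,j')$. Hence
\begin{multline*}
\Ebb\big[bb'/a;\ (X_t,X_t')\notin\Bcal\big]\\
\le\sum_i\pi_i\sum_{(j,j')\notin\Bcal}\mu(j,j')h_{r,t}(i,j)h_{r,t}(i,j')\le2,
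\end{multline*}
where we used $\sum_j\pi_jh_{r,t}(i,j)=1$. By Markov's inequality,
\begin{equation}
\label{halving}
\Pbb(bb'>e^\lambda a)\le3\eta+2e^{-\lambda}\le4\eta .
\end{equation}

By~\eqref{cap} and~\eqref{suppose}, the event $2\lambda<\log a\le m$ has probability at least $\delta=100\eta$. By~\eqref{halving}, with probability at least $96\eta$ it occurs together with $\min\{b,b'\}^2\le e^\lambda a$. Since $(a,b)$ and $(a,b')$ have the same law, the event
\[
F=\big\{2\lambda<\log a\le m,\ \ \log b\le\tfrac12(\lambda+\log a)\big\}
\]
has probability at least $48\eta$. On $F$,
\[
\phi(a)-\phi(b)\ge\log\frac{2\lambda+2\log a}{3\lambda+\log a}\ge\log\frac65>\frac16 .
\]
As a function of $\log a$, $\phi$ is nondecreasing and $\eta$--Lipschitz. So we always have $\phi(b)-\phi(a)\le\eta\log^+(b/a)\le\eta\,b/a$, and $\Ebb[b/a]\le1$ by (F4). Together these give $\Ebb[\phi(b)-\phi(a)]\le\eta-8\eta$, that is,
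\[
V_t\le\frac1L\sum_{s=t-L+1}^tV_s-7\eta .
\]
In particular $V_s\ge V_t+7\eta$ for some $s$ with $t-L<s<t$.

Now suppose that $\Pbb(H_s>\theta)>3\delta$ for all $s_0\le s\le s_0+qL$, where $q$ is a positive integer. Starting from $t=s_0+qL$, we can apply the last conclusion $q$ times, gaining $7\eta$ each time. The range of $\phi$ has length
\[
\log(1+\eta m)\le\log(2+\log N)\le\ell(N).
\]
Hence $q\le\ell(N)/(7\eta)$, which proves~\eqref{step1}.

\vspace{1mm}
\textbf{Step 2: bounded functions.} Let $L'=\lceil\Lambda\theta^2/\delta^2\rceil$ and $t\ge L'$. We claim that if $\pi^Tf=0$ and $\|f\|_\infty\le\theta$, then
\begin{equation}
\label{step2}
\|K_{t-L',t}f\|_{1,\pi}^2\le\tfrac23\|f\|_{1,\pi}^2+\delta^2 .
\end{equation}
Each $K_s$ is a contraction for $\|\cdot\|_{1,\pi}$. So for $t-L'<s\le t$ the left side is at most
\[
\|K_{s,t}f\|_{2,\pi}^2=\sum_{j,j'}R_{s,t}(j,j')f_jf_{j'} .
\]
We average over $s$ and apply~\eqref{sep} to the level sets of $f_jf_{j'}$. The left side of~\eqref{step2} is then at most
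\[
\int_0^{\theta^2}\!\mu_{t,L'}(f_jf_{j'}>y)\,dy\le\frac43\sum_{j,j'}\pi_j\pi_{j'}(f_jf_{j'})_++\delta^2 .
\]
The positive and negative parts of $f$ both have mean $\frac12\|f\|_{1,\pi}$. The last sum therefore equals $\frac12\|f\|_{1,\pi}^2$, which proves~\eqref{step2}.

Let $J$ be the least integer with $(2/3)^J\le\delta^2/4$, and put $r=JL'\le C_\epsilon\Lambda$. Both conditions on $f$ are preserved by the $K_s$, so we may iterate~\eqref{step2}. If in addition $\|f\|_{1,\pi}\le2$, we obtain
\begin{equation}
\label{step2b}
\|K_{0,r}f\|_{1,\pi}\le(\delta^2+3\delta^2)^{1/2}=2\delta .
\end{equation}

\textbf{Step 3: conclusion.} For this $r$, take $s$ as in~\eqref{step1}. For each $j$ the function $h_{r,s}(\cdot,j)$ is nonnegative with $\pi$--mean $1$. Write it as $f^j+g^j$, where $g^j$ keeps the values above $\theta$ and $f^j$ keeps the others. Then
\[
\sum_j\pi_j\|g^j\|_{1,\pi}=\Pbb(H_{r,s}>\theta)\le3\delta,
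\]
and~\eqref{step2b} applies to $Q_\pi f^j$. Since $h_{0,s}(\cdot,j)=K_{0,r}h_{r,s}(\cdot,j)$,
\begin{align*}
\beta(K_{0,s})&=\sum_j\pi_j\|K_{0,r}Q_\pi(f^j+g^j)\|_{1,\pi}\\
&\le2\delta+6\delta=\epsilon .
\end{align*}
Finally $s\le u+C_\epsilon\Lambda\,\ell(N)$, and $\beta(K_{0,t})$ does not increase with $t$. This proves the theorem.

\subsection{Proof of Theorem~\ref{sharp}}
\label{app:sharp}
Let $d$ be a large integer. Put $q=d^{10d}$ and $\Ccal=[3^d]\times\{0,1\}^d$. We call the first component of an index $(r,\sigma)\in\Ccal$ its block. By Bertrand's postulate there are distinct primes $p_\iota\in(4q,\,2^{|\Ccal|}4q]$ for $\iota\in\Ccal$. Let
\[
G=\prod_{\iota\in\Ccal}\Zbb/p_\iota\Zbb,\qquad M=|G| .
\]
This group is cyclic and is generated by $\one$. For $w\in\Zbb^\Ccal$ let $\chi_w(v)=\exp(2\pi\mathrm{i}\sum_\iota w_\iota v_\iota/p_\iota)$. These characters are distinct for $\|w\|_\infty\le2q$.

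A \emph{type} is a vector $z\in[d]^{3^d}$, and a \emph{label} is a number $b\in[d]$. The nodes of the network are the pairs $(v,z)$ with $v\in G$ and $z$ a type. Thus $n=Md^{3^d}$, and $\log\log n=O(d)$.

\vspace{1mm}
\textbf{Jump laws.} Let $W_{z,b}$ be the lattice of all $w\in\Zbb^\Ccal$ such that $w(r,\sigma')=b\,w(r,\sigma)$ whenever $\sigma_{z_r}=0$ and $\sigma'$ is obtained from $\sigma$ by changing that bit to $1$. Let $F_{z,b}=W_{z,b}\cap[-q,q]^\Ccal$, and define the Fej\'er type kernel
\[
\nu_{z,b}(v)=\frac1{M|F_{z,b}|}\Big|\sum_{w\in F_{z,b}}\chi_w(v)\Big|^2 .
\]
By orthogonality this is a probability distribution on $G$. If $\xi\sim\nu_{z,b}$ and $\|w\|_\infty\le2q$, then
\begin{equation}
\label{fourier}
\Ebb[\chi_w(\xi)]=|F_{z,b}\cap(F_{z,b}+w)|\,/\,|F_{z,b}|,
\end{equation}
and every other character has mean zero. We need two consequences.

\begin{itemize}
\item[(a)] If $\xi\sim\nu_{z,b}$ and $\xi'\sim\nu_{z,b'}$ are independent and $b\ne b'$, then $\xi-\xi'$ is uniform on $G$. Indeed~\eqref{fourier} vanishes outside $W_{z,b}$, and $W_{z,b}\cap W_{z,b'}=\{0\}$.
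\item[(b)] For a block $r$ and $a\in[d]^d$, let $w_{r,a}$ equal $\prod_{i}a_i^{\sigma_i}$ at $(r,\sigma)$ and vanish on the other blocks. If $a_{z_r}=b$, then
\[
1\ge\Ebb[\chi_{w_{r,a}}(\xi)]\ge1-2^dd^{d+1}/q .
\]
Indeed $w_{r,a}\in W_{z,b}$. Parametrize this lattice by the coordinates $(r',\sigma)$ with $\sigma_{z_{r'}}=0$. Then $F_{z,b}$ is a box with at least $q/d$ points on each side, and $w_{r,a}$ has at most $2^d$ nonzero coordinates, each at most $d^d$.
\end{itemize}

\textbf{The network.} From $(v,z)$ a walker makes one of three moves.
\begin{itemize}
\item With probability $1/(dM)$ it \emph{resets} to a uniform node.
\item With probability $1/M$ it \emph{jumps}. It draws a uniform label $b$, a displacement $\xi\sim\nu_{z,b}$ and an independent uniform type $z'$, and moves to $(v+\one+\xi,z')$.
\item Otherwise it \emph{drifts} to $(v+\one,z)$.
\end{itemize}
Let $K$ be the transition matrix. Each move preserves the uniform distribution, even for a fixed label. So $K$ is positive and doubly stochastic, and the resets give $t_K=O(dM)$. The theorem follows once we show that $t_K,t_A\ge dM/20$ and that $\kappa(A)$, $\gamma(A)$ and $T(K)$ are all $O(M)$.

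\vspace{1mm}
\textbf{Convergence time.} Let $\mathcal{U}$ be the set of $v\in G$ such that $\text{Re}\,\chi_{w_{r,a}}(v)\ge1-q^{-1/2}$ for some $(r,a)$. For uniform $v$, the value $\chi_{w_{r,a}}(v)$ is uniform on a group of more than $q$ roots of unity. It meets the inequality with probability $O(q^{-1/4})$. Hence $|\mathcal{U}|/M=O(3^dd^dq^{-1/4})=o(1)$ as $d\to\infty$.

Start a walker at any node $(v_0,z^1)$ and let $t\le dM/20$. With probability at least $9/10$ it makes no reset and at most $d$ jumps by time $t$. Condition on such a sequence of moves, and draw in advance the types $z^2,\ldots,z^d$ and the labels $b^1,\ldots,b^d$. The $j$th displacement has law $\nu_{z^j,b^j}$.

In a given block $r$ the numbers $z^1_r,\ldots,z^d_r$ are distinct with probability $d!/d^d\ge e^{-d}$, independently over the $3^d$ blocks. So with probability $1-o(1)$ they are distinct in some block $r$. For that block define $a$ by $a_{z^j_r}=b^j$. Given the types and labels the displacements are independent, and (b) applies to each of them. Their sum $\Xi$ therefore satisfies
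\[
\Ebb[1-\text{Re}\,\chi_{w_{r,a}}(\Xi)]\le2^dd^{d+2}/q\le q^{-3/5}.
\]
By Markov's inequality, $\Xi\in\mathcal{U}$ with probability $1-o(1)$. So the position at time $t$ lies in $v_0+t\one+\mathcal{U}$ with probability at least $9/10-o(1)$. For large $d$ this gives $\beta(A^t)=\beta(K^t)\ge1$. Hence $t_A,t_K\ge dM/20$.

\vspace{1mm}
\textbf{Static gain.} Within $M$ steps the type is redrawn with probability at least $1/2$. The next $u<M$ steps are all drifts with probability at least $(1-2/M)^M\ge1/10$. As $u$ runs over $\{0,\ldots,M-1\}$, the element $u\one$ runs over $G$. Therefore
\[
\frac1M\sum_{u=0}^{M-1}K^{M+u}\ge\frac{\Pi}{20}.
\]
Transposing and applying (F3), we get $\kappa(A)=O(M)$.

\vspace{1mm}
\textbf{Gramian.} Start two independent walkers at a common uniform node $(v_0,z)$. Their law at time $t$ is $A^t(A^T)^t/n$. Call the record of their kinds of moves and their labels the \emph{schedule}. Given the schedule, each walker is uniform.

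If the schedule contains a reset, the two walkers are also independent. The same is true if there is no reset, both have jumped, and their first labels differ. In that case their first displacements $\xi,\xi'$ use the same type $z$, so $(v_0+\xi,v_0+\xi')$ is uniform on $G^2$ by (a). All later types and displacements are independent of this pair.

The remaining schedules have probability at most
\[
\alpha_t=2\Big(1-\frac1M\Big)^t+\frac1d\Big(1-\frac1{dM}\Big)^t .
\]
So $A^t(A^T)^t$ is a convex combination of $\Pi$ and a doubly stochastic matrix, with weight at most $\alpha_t$ on the latter. It follows that
\begin{equation}
\label{sixM}
\sum_{t\ge0}\|A^t(A^T)^t-\Pi\|_\infty\le2\sum_{t\ge0}\alpha_t=6M,
\end{equation}
and $\gamma(A)\le6M+1$.

\vspace{1mm}
\textbf{Pair hitting time.} Fix $\Scal$ with $\pp(\Scal)\ge1/4$. We first bound its hitting time from a uniform pair. The matrices $(K^t)^TK^t-\Pi$ are positive semidefinite, and their quadratic forms do not increase with $t$. For symmetric matrices $\|\cdot\|_2\le\|\cdot\|_\infty$, so~\eqref{sixM} gives $m\|K^m-\Pi\|_2^2\le6M$ for every $m\ge1$. With $m=384M$ we get
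\[
\|K^m\otimes K^m-\Pi\otimes\Pi\|_2\le1/8 .
\]
The principal submatrix of $K^m\otimes K^m$ on the complement of $\Scal$ thus has spectral norm at most $3/4+1/8$. So a uniform pair hits $\Scal$ in expected time $O(M)$.

Now start both walkers at one fixed node, and wait until both have jumped. This takes at most $2M$ steps on average. Let $E$ be the event that their first labels differ, so that $\Pbb(E)=1-1/d$. Denote their states by $(v,z)$ and $(v',z')$. Given any schedule in $E$, the triple $(v-v',z,z')$ is uniform from this time on. This follows from (a) if there has been no reset. Otherwise one walker is uniform and independent of the other, whose type is uniform.

It remains to randomize $v$. Let $\vartheta=(1-1/M-1/(dM))^2$ be the probability that both walkers drift in a given step, and repeat the following trial. Draw $U$ uniformly from $\{0,\ldots,M-1\}$ and run $U$ steps. Accept if all the moves were drifts and an independent coin of bias $\vartheta^{M-U}$ shows heads. A trial is accepted with probability $\vartheta^M\ge c$. Given acceptance, $U$ is uniform and independent of the past, so the accepted trial adds the same uniform element of $G$ to $v$ and to $v'$.

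The first acceptance is thus a randomized stopping time of mean $O(M)$, at which the pair is uniform given $E$. On $E$ the remaining time to hit $\Scal$ has mean $O(M)$. On the complement of $E$, which has probability $1/d$, its mean is at most $24t_K=O(dM)$ by the proof of Theorem~\ref{main}. Altogether $T(K)=O(M)$, and the proof is complete.

\end{document}
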